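# INCIDENCE MATRICES AND HALFSPACE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove from first principles the two main theorems of Sherstov's paper *Halfspace Matrices* (2008), with stronger bounds in both.

In communication complexity, we show that an explicit function has discrepancy at least $1/14$ under all product distributions and at most $2^{-n/4}$ under another distribution. The original bounds were $\Omega(1/n^4)$ and $O(\sqrt n/2^{n/4})$. The function is point-line incidence, which Alon, Moran & Yehudayoff (2016) analyzed under product distributions by means of learning theory. We replace that theory with three applications of one inequality.

For sign matrices, we give an explicit $N\times N^{\log N}$ matrix whose dimension complexity is at most $\log N$ and whose margin complexity is $\Omega((N/\log N)^{1/3})$. The original bound was $\Omega(N^{1/4}/\sqrt{\log N})$. The proof rests on a telescoping sum.

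**Keywords.** Discrepancy, product distributions, margin complexity, sign-rank, linear threshold functions

**Subject classification.** 68Q11, 68Q17.

## 1. Introduction

The *discrepancy* of a sign matrix, under a distribution on its entries, is the largest imbalance between the masses of the $+1$ and $-1$ entries in any submatrix. Sherstov (2008) proved that a matrix can have exponentially small discrepancy and still be simple in two senses. His first main theorem says that product distributions may fail to detect the small discrepancy. His second says, in the language of margins, that the matrix may have a Euclidean embedding of low dimension.

We give short proofs of both theorems, using nothing beyond linear algebra and the Cauchy-Schwarz inequality. Sherstov's results on the statistical-query (SQ) dimension are neither used nor reproved here.

**1.1. Communication complexity.** Small discrepancy under any one distribution implies high randomized communication complexity (Kushilevitz & Nisan 1997). The following theorem shows how much is lost by considering only distributions under which the players' inputs are independent.

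**THEOREM 1.1 (Discrepancy gap).** *For every $n\geqslant2$, there are an explicit function $f:\{-1,1\}^n\times\{-1,1\}^{n^2}\to\{-1,1\}$ and an explicit distribution $\lambda$ such that $\operatorname{disc}_\lambda(f)\leqslant2^{-n/4}$, whereas $\operatorname{disc}_\mu(f)\geqslant1/14$ for all product distributions $\mu$.*

Theorem 1.1 of Sherstov (2008) is this statement with the bounds $O(\sqrt n/2^{n/4})$ and $\Omega(1/n^4)$. His upper bound comes from a communication lower bound of Goldmann, Håstad & Razborov (1992). His lower bound passes from Forster's theorem (2002) to the SQ dimension of halfspaces, then to a small approximating family, and finally to a protocol. Sherstov (2007) obtained a nearly optimal gap for a nonexplicit function.

The closest earlier work, and the simplest earlier route to the theorem that we know, is due to Alon, Moran & Yehudayoff (2016, Sec. 2.4). They observe that point-line incidence in a finite projective plane has VC dimension 2. The theorem of Kremer, Nisan & Ron (1999), which turns PAC learning into communication, then gives a constant-cost protocol under each product distribution. Alon *et al.* state their separation in terms of communication. However, their protocol implies constant discrepancy under product distributions, and the spectrum of the plane gives the other half of Theorem 1.1 up to a constant factor.

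We use the affine version of their function and claim no novelty for the example or its asymptotic bounds. Our contribution is the proof for product distributions. It needs no VC dimension, sampling theorem, or protocol.

**1.2. Complexity of sign matrices.** A sign matrix $A$ can be realized by the signs of inner products of unit vectors. Its dimension complexity $\operatorname{dc}(A)$, or sign-rank, measures how many coordinates are needed. Its margin complexity $\operatorname{mc}(A)$ measures how close to zero some inner product must come.

**THEOREM 1.2 (Margin vs. dimension).** *For every $N=2^n$ with $n\geqslant5$, there is an explicit matrix $A\in\{-1,1\}^{N\times N^{\log N}}$ such that*

$$\operatorname{dc}(A)\leqslant\log N,\qquad \operatorname{mc}(A)\geqslant\frac15\left(\frac N{\log N}\right)^{1/3}.$$

Theorem 1.2 of Sherstov (2008) has the bound $\Omega(N^{1/4}/\sqrt{\log N})$. It combines the result of Goldmann *et al.* with the equivalence of margin and discrepancy (Linial & Shraibman 2009), which depends on Grothendieck's inequality. Buhrman, Vereshchagin & de Wolf (2007) independently obtained an exponential separation by approximation theory.

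Later separations are stronger in other respects. Sherstov (2021) obtained a polynomial margin lower bound for a square matrix of logarithmic dimension complexity. Hatami, Hosseini & Lovett (2022) reduced the dimension to 3. Ahmed *et al.* (2024) proved a discrepancy bound of $O(N^{-1/6}\log^{3/2}N)$ for $N$ points and $N$ halfplanes. These works use polynomial approximation or Fourier analysis, and their results are incomparable with Theorem 1.2.

**1.3. Our techniques.** Sherstov derives both theorems from one function. We use a separate matrix for each, which lets both proofs work directly from the definitions.

If incidence had small discrepancy under a product distribution, then every set of points would be nearly bisected by some line. Bisecting the plane gives a line of mass about $1/2$. Bisecting that line gives a point of mass about $1/4$. But a point cannot be bisected. Repeated splitting of this kind is familiar from Littlestone (1988) and Malliaris & Shelah (2014). The geometric input, that two lines share at most one point, is also what drives the four-cycle count of Kővári, Sós & Turán (1954). The other half of Theorem 1.1 is the standard calculation behind Lindsey's lemma (see Babai, Frankl & Simon 1986).

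For Theorem 1.2, we take a halfspace with random weights, compare the two sides of its boundary, and bound a second moment. This plan goes back to Goldmann *et al.*, and approximate invariance under shifts is also central in Hatami *et al.* Two choices remove the analytic work. First, each point has a threshold coordinate, so that the boundary can be reached without conditioning the weights. Second, each bit has two weights, one for each of its values. The cross terms of the second moment then become inner products of telescoping sums.

**Organization.** Section 2 contains the definitions. Sections 3 and 4, which are independent of each other, prove Theorems 1.1 and 1.2.

## 2. Preliminaries

Logarithms are to base 2. All expectations are over independent, uniformly distributed variables.

**2.1. Communication complexity.** Let $X,Y$ be finite sets, $f:X\times Y\to\{-1,1\}$ a function, and $\mu$ a probability distribution on $X\times Y$. Put

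$$\operatorname{disc}_\mu(f)=\max_{S\subseteq X,\;T\subseteq Y}\left|\sum_{x\in S}\sum_{y\in T}\mu(x,y)f(x,y)\right|.$$

The sets $S\times T$ are called *rectangles*. We call $\mu$ a *product distribution* if $\mu(x,y)=\mu_X(x)\mu_Y(y)$ for some distributions $\mu_X$ and $\mu_Y$.

**2.2. Sign matrices.** An *embedding* of a sign matrix $A$ assigns unit vectors $\mathbf u_i$ to the rows and $\mathbf v_j$ to the columns, all in one Euclidean space, so that $A_{ij}\langle\mathbf u_i,\mathbf v_j\rangle>0$ for all $i,j$. Its *margin* is $\gamma=\min_{i,j}|\langle\mathbf u_i,\mathbf v_j\rangle|$. We write $\operatorname{dc}(A)$ for the least dimension of an embedding and $\operatorname{mc}(A)$ for the least value of $1/\gamma$. Repeating a row or a column changes neither quantity.

## 3. Discrepancy gap

Let $n\geqslant2$, and let $\mathbb F$ be the field with $q=2^{\lceil n/2\rceil}$ elements, each written as a string of $\lceil n/2\rceil$ bits. Regard $X=\{-1,1\}^n$ as a subset of the plane $\mathbb F^2$, appending a fixed bit if $n$ is odd. For $y\in Y=\{-1,1\}^{n^2}$, read the first $3\lceil n/2\rceil\leqslant n^2$ bits of $y$ as elements $a,b,c\in\mathbb F$. Define

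$$H_y=\{x\in\mathbb F^2:ax_1+bx_2+c=0\},\qquad f(x,y)=\begin{cases}-1&\text{if }x\in H_y,\\ \phantom{-}1&\text{otherwise.}\end{cases}$$

Each $H_y$ is a line, the empty set, or the whole plane.

**LEMMA 3.1 (A non-product distribution).** *There is an explicit distribution $\lambda$ with $\operatorname{disc}_\lambda(f)\leqslant\sqrt{q/(2|X|)}$.*

PROOF. Let $W(x,y)=\frac1q-\mathbf 1[x\in H_y]$, which has the same sign as $f(x,y)$. Put $v=\frac1q(1-\frac1q)$. If $x\ne x'$, the vectors $(x_1,x_2,1)$ and $(x_1',x_2',1)$ are linearly independent. For uniform $y$, the events $x\in H_y$ and $x'\in H_y$ are therefore independent, each with probability $1/q$. Hence

$$\mathbf E_y\,|W(x,y)|=2v,\qquad \mathbf E_y\,[W(x,y)W(x',y)]=v\cdot\mathbf 1[x=x'].$$

By the first identity, $\lambda=|W|/(2v|X||Y|)$ is a probability distribution. By Cauchy-Schwarz and the second identity, every rectangle $S\times T$ satisfies

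$$\left|\sum_{x\in S}\sum_{y\in T}\lambda(x,y)f(x,y)\right|\leqslant\frac1{2v|X|}\,\mathbf E_y\left|\sum_{x\in S}W(x,y)\right|\leqslant\frac{\sqrt{v|S|}}{2v|X|}\leqslant\frac1{2\sqrt{v|X|}}.$$

The lemma follows because $v\geqslant1/(2q)$. □

**LEMMA 3.2 (Product distributions).** *Every product distribution $\mu=\mu_X\times\mu_Y$ has $\operatorname{disc}_\mu(f)\geqslant1/14$.*

PROOF. Put $\delta=\operatorname{disc}_\mu(f)$, and give mass zero to the points of $\mathbb F^2$ outside $X$. For a set $S\subseteq\mathbb F^2$, let

$$g(y)=\sum_{x\in S\cap X}\mu_X(x)f(x,y)=\mu_X(S)-2\mu_X(S\cap H_y).$$

The rectangles $(S\cap X)\times\{g\geqslant0\}$ and $(S\cap X)\times\{g<0\}$ show that $\sum_y\mu_Y(y)|g(y)|\leqslant2\delta$. So some $y$ has $|g(y)|\leqslant2\delta$. If $S\subseteq H_y$, this says that $\mu_X(S)\leqslant2\delta$. Otherwise $S\cap H_y$ is a proper subset of $S$, and

$$\mu_X(S)\leqslant2\delta+2\mu_X(S\cap H_y).$$

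We apply this conclusion three times.

- If $S$ is a point, a proper intersection $S\cap H_y$ is empty. So every point has mass at most $2\delta$.
- If $S$ is a line, a proper intersection has at most one point. So every line has mass at most $2\delta+2\cdot2\delta=6\delta$.
- If $S$ is the plane, a proper intersection is empty or a line. So the plane has mass at most $2\delta+2\cdot6\delta=14\delta$.

Since the plane has mass 1, we have $\delta\geqslant1/14$. □

Because $|X|=2^n$ and $q\leqslant2^{n/2+1}$, the bound of Lemma 3.1 is at most $2^{-n/4}$. This completes the proof of the first theorem.

**THEOREM 1.1 (Restated).** *For every $n\geqslant2$, there are an explicit function $f:\{-1,1\}^n\times\{-1,1\}^{n^2}\to\{-1,1\}$ and an explicit distribution $\lambda$ such that $\operatorname{disc}_\lambda(f)\leqslant2^{-n/4}$, whereas $\operatorname{disc}_\mu(f)\geqslant1/14$ for all product distributions $\mu$.*

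**REMARK 3.3.** As in Alon *et al.* (2016), one can use hyperplanes in $\mathbb F^d$ for any fixed $d\geqslant2$ and large $n$, now with $q=2^{\lceil n/d\rceil}$. Lemma 3.1 is unchanged and gives $\operatorname{disc}_\lambda(f)\leqslant2^{-n/2+n/(2d)}$. The proof of Lemma 3.2 shows, by induction on $j$, that each affine subspace of dimension $j$ has mass at most $(2^{j+2}-2)\delta$. Thus $\delta>2^{-d-2}$. For every $\epsilon>0$, this gives a gap of $\Omega(1)$ versus $2^{-n(1/2-\epsilon)}$ for an explicit function.

## 4. Margin-dimension gap

Fix positive integers $m$ and $L$. A *weight table* $w$ consists of $2m$ integers $w_{i,b}\in\{1,\dots,L\}$, where $1\leqslant i\leqslant m$ and $b\in\{0,1\}$. For $x\in\{0,1\}^m$, put

$$w(x)=w_{1,x_1}+\dots+w_{m,x_m}.$$

Let $B$ have one row for each pair $(x,t)\in\{0,1\}^m\times\{0,1,\dots,mL\}$ and one column for each weight table, with entries

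$$B_{(x,t),w}=\operatorname{sign}\left(t-w(x)+\tfrac12\right).$$

**PROPOSITION 4.1.** $\operatorname{dc}(B)\leqslant m+2$.

PROOF. The number $t-w(x)+\frac12$ is nonzero and equals the inner product of

$$(x_1,\dots,x_m,\;t,\;1)\quad\text{and}\quad\Big(w_{1,0}-w_{1,1},\dots,w_{m,0}-w_{m,1},\;1,\;\tfrac12-\sum_iw_{i,0}\Big).$$

Scaling these vectors to unit length gives an embedding. □

**LEMMA 4.2 (Margin).** *The margin $\gamma$ of every embedding of $B$ satisfies $\gamma^2\leqslant2^{-m}+L^{-2}$.*

PROOF. Let $\mathbf u_{x,t}$ and $\mathbf v_w$ be the unit vectors of the embedding, and define

$$\mathbf d_x(w)=\mathbf u_{x,w(x)}-\mathbf u_{x,w(x)-1}.$$

Column $w$ has entry $+1$ in row $(x,w(x))$ and entry $-1$ in row $(x,w(x)-1)$. Hence $\langle\mathbf d_x(w),\mathbf v_w\rangle\geqslant2\gamma$. Averaging over $x$ gives $\|\mathbf E_x\,\mathbf d_x(w)\|\geqslant2\gamma$ for every $w$. It therefore suffices to prove that

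$$\mathbf E_w\,\|\mathbf E_x\,\mathbf d_x(w)\|^2=\mathbf E_{x,x'}\,\mathbf E_w\,\langle\mathbf d_x(w),\mathbf d_{x'}(w)\rangle\leqslant\frac4{2^m}+\frac4{L^2}.\tag{4.3}$$

The pairs with $x=x'$ contribute at most $4/2^m$, since $\|\mathbf d_x(w)\|\leqslant2$.

Suppose that $x\ne x'$, say $x_i=0$ and $x_i'=1$. Fix all weights except $w_{i,0}$ and $w_{i,1}$. Then $\mathbf d_x(w)$ depends only on $w_{i,0}$ and $\mathbf d_{x'}(w)$ only on $w_{i,1}$, so the two vectors are independent. With $s=\sum_{j\ne i}w_{j,x_j}$, the mean of the first is

$$\frac1L\sum_{r=1}^L(\mathbf u_{x,s+r}-\mathbf u_{x,s+r-1})=\frac{\mathbf u_{x,s+L}-\mathbf u_{x,s}}L,$$

which has length at most $2/L$. The same holds for the second. By independence, their expected inner product is the inner product of their means, and so is at most $4/L^2$. Averaging over the fixed weights and over $x,x'$ proves (4.3). □

It remains to choose the parameters.

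**THEOREM 1.2 (Restated).** *For every $N=2^n$ with $n\geqslant5$, there is an explicit matrix $A\in\{-1,1\}^{N\times N^{\log N}}$ such that $\operatorname{dc}(A)\leqslant\log N$ and $\operatorname{mc}(A)\geqslant\frac15(N/\log N)^{1/3}$.*

PROOF. Let $k$ be the largest integer with $3k\cdot8^k\leqslant N$. Then $k\geqslant1$ and $n\geqslant3k+1$. Take $m=2k$ and $L=2^k$. The matrix $B$ has $2k\cdot8^k+4^k\leqslant N$ rows and $2^{4k^2}\leqslant N^{\log N}$ columns. Repeat its last row and last column to obtain a matrix $A$ of exactly the required size.

Proposition 4.1 gives $\operatorname{dc}(A)\leqslant2k+2\leqslant n$. By the maximality of $k$, we have $N<3(k+1)8^{k+1}\leqslant24n\cdot8^k$. Lemma 4.2 now yields

$$\operatorname{mc}(A)\geqslant\frac{2^k}{\sqrt2}>\frac1{\sqrt2}\left(\frac N{24n}\right)^{1/3}>\frac15\left(\frac Nn\right)^{1/3}.\qquad\square$$

**REMARK 4.4.** The same calculation bounds the discrepancy of $B$ directly. Let $\lambda$ choose $x$ and $w$ uniformly, and then $t$ uniformly from $\{w(x)-1,w(x)\}$. Given a rectangle $S\times T$, take $\mathbf u_{x,t}$ to be the scalar $\mathbf 1[(x,t)\in S]$. The signed mass of the rectangle is then $\frac12\mathbf E_w[\mathbf 1[w\in T]\,\mathbf E_x\,\mathbf d_x(w)]$. The proof of (4.3) used only that $\|\mathbf u_{x,t}\|\leqslant1$, so Cauchy-Schwarz gives $\operatorname{disc}_\lambda(B)\leqslant\sqrt{2^{-m}+L^{-2}}$.

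## References

Manasseh Ahmed, Tsun-Ming Cheung, Hamed Hatami & Kusha Sareen (2024). Communication complexity and discrepancy of halfplanes. In *Proc. of the 40th Symposium on Computational Geometry (SoCG)*, LIPIcs 293, Article 5.

Noga Alon, Shay Moran & Amir Yehudayoff (2016). Sign rank versus VC dimension. In *Proc. of the 29th Conf. on Learning Theory (COLT)*. Full version: arXiv:1503.07648.

László Babai, Peter Frankl & Janos Simon (1986). Complexity classes in communication complexity theory. In *Proc. of the 27th Symposium on Foundations of Computer Science (FOCS)*, 337–347.

Harry Buhrman, Nikolai K. Vereshchagin & Ronald de Wolf (2007). On computation and communication with small bias. In *Proc. of the 22nd Conf. on Computational Complexity (CCC)*, 24–32.

Jürgen Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* **65**(4), 612–625.

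Mikael Goldmann, Johan Håstad & Alexander A. Razborov (1992). Majority gates vs. general weighted threshold gates. *Computational Complexity* **2**, 277–300.

Hamed Hatami, Kaave Hosseini & Shachar Lovett (2022). Sign-rank vs. discrepancy. *Theory of Computing* **18**(19), 1–22.

Tamás Kővári, Vera T. Sós & Pál Turán (1954). On a problem of K. Zarankiewicz. *Colloq. Math.* **3**, 50–57.

Ilan Kremer, Noam Nisan & Dana Ron (1999). On randomized one-round communication complexity. *Computational Complexity* **8**(1), 21–49.

Eyal Kushilevitz & Noam Nisan (1997). *Communication Complexity*. Cambridge University Press, New York.

Nati Linial & Adi Shraibman (2009). Learning complexity vs. communication complexity. *Combin. Probab. Comput.* **18**, 227–245.

Nick Littlestone (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.* **2**, 285–318.

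Maryanthe Malliaris & Saharon Shelah (2014). Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.* **366**, 1551–1585.

Alexander A. Sherstov (2007). Communication complexity under product and nonproduct distributions. *Electronic Colloquium on Computational Complexity*, Report TR07-072.

Alexander A. Sherstov (2008). Halfspace matrices. *Computational Complexity* **17**(2), 149–178.

Alexander A. Sherstov (2021). The hardest halfspace. *Computational Complexity* **30**. Also arXiv:1902.01765.
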